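# Realizing Pareto sets with few actions

Claude

*Autonomous unpublished manuscript*

### Which polytopes arise from Markov Decision Processes with a positive initial distribution?

**Abstract** The performance set of a finite discounted Markov Decision Process (MDP) with $N$ objectives is a convex polytope. This paper studies the converse, for MDPs in which every state has positive initial probability. The *action number* of a Pareto set is the least $k$ such that some MDP of this kind, with at most $k$ actions per state, has exactly that Pareto set. The number of states and the discount factor are free. We determine the action number of the Pareto set of every polytope by a finite geometric test, and we construct an MDP attaining it. When the preference sets of the Pareto vertices are simplices, the action number equals a combinatorial Helly number and is at most $N$. When the Pareto set is made of triangles connected along edges, it equals the number of Pareto vertices. The criterion also applies to whole performance sets and to irreducible average-cost models. It implies that a simple polytope is an affine image of a combinatorial cube if and only if it is flag. Finally, an exact threshold for a family of quadrilaterals shows that the discount factor may have to be arbitrarily close to 1.

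**Keywords** Multi-objective optimization · Markov Decision Process (MDP) · Pareto set · Flag polytopes · Projections of cubes

## 1 Introduction

A Decision Maker who controls a stochastic system under several conflicting criteria needs to know which compromises are available. For a finite MDP with $N$ discounted objectives, the attainable cost vectors form a polytope $D\subset\mathbb R^N$. The compromises worth considering form its Pareto set $\mathrm{Par}(D)$.

The literature goes from the model to the Pareto set. Furukawa [1980], Henig [1983] and Feinberg and Shwartz [1996] describe Pareto optimal policies, and Dorini et al. [2007] study the topology of Pareto sets. Dorini and Savić [2009] construct these sets by Neighbour Search. They first treat an arbitrary polytope, and then an MDP whose initial distribution $\mu$ is positive on every state. More recently, Li et al. [2024] showed that, for $\mu>0$ and generic data, neighbouring Pareto policies differ in a single state. Luo and Pappas [2026] study the corresponding geometry for average costs.

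The two parts of the paper of Dorini and Savić suggest a question in the opposite direction. *Which of the Pareto sets of the first part occur in the second, and how many actions per state do they need?*

Without a bound on the actions, every polytope occurs: take one state, with one action per vertex. Without the condition $\mu>0$, two actions suffice: start at the head of a chain of stop-or-continue decisions. With two actions and $\mu>0$, however, not even a triangle occurs. Take a policy for each of its three vertices. In every state two of them agree, and the policy using these common actions would be optimal for the normals of all three edges.

This paper answers the question as follows.

1. Theorem 1 gives a necessary and sufficient condition for $k$ actions to suffice, for every polytope and every $k$. A finite algorithm tests the condition, and a second algorithm builds the MDP.
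2. Theorem 2 shows that for *simple* Pareto sets, the argument just given for the triangle, extended to $k$ actions, is the only obstruction. In particular, a simple polytope is an affine image of a combinatorial cube exactly when it is *flag*, that is, when every family of pairwise intersecting facets has a common point.
3. For other polytopes the answer is not determined by the face lattice. With three objectives it can be arbitrarily large, whereas two objectives never need more than two actions.

The closest earlier work is that of Klaus [2014]. He shows that discounted MDPs correspond to linear programs over combinatorial products of simplices, so the equivalence of (a) and (c) in Theorem 1 is essentially his. He also reduces the solution of an MDP to that of an MDP with two actions per state. By item 3, no such reduction can preserve both the Pareto set and the positivity of $\mu$.

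Projections of cubes and of other products are studied by Joswig and Ziegler [2000], Sanyal and Ziegler [2010] and Rörig and Sanyal [2012]. Those papers ask which faces of a given product can survive a projection. Here the image is prescribed and the product is free. We know of no earlier characterization of these images, even for cubes. The space of piecewise linear functions that we use comes from the theory of Minkowski summands (Shephard [1963], McMullen [1973]). Such spaces were applied to feed-forward networks by Hertrich et al. [2021].

Section 2 treats arbitrary polytopes. Section 3 evaluates the answer for particular classes and discusses the discount factor. Section 4 summarises the results. Proofs are in the Appendix.

### 1.1 Notation and basic definitions

An MDP has a finite state space $X$, finite action sets $A(x)$, transition probabilities $p(y|x,a)$, costs $g(x,a)\in\mathbb R^N$, a discount factor $\beta\in(0,1)$ and an initial distribution $\mu$. A *policy* $\varphi$ is stationary and non-randomized. Its cost-to-go is $J(\varphi,x)\in\mathbb R^N$, and its performance is $V(\varphi)=\sum_x\mu(x)J(\varphi,x)$. The *performance set* is the convex hull of the vectors $V(\varphi)$. It equals the set of performances of all randomized, history-dependent strategies.

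We use the following standard facts (Puterman [1994, Chapter 6]). For each $w\in\mathbb R^N$, the Bellman equation

$$v_x(w)=\min_{a\in A(x)}\Big[\langle g(x,a),w\rangle+\beta\sum_y p(y|x,a)\,v_y(w)\Big],\qquad x\in X, \tag{1}$$

has a unique solution. The minimum of $\langle\cdot,w\rangle$ over the performance set is $\sum_x\mu(x)v_x(w)$.

Let $\Delta_{x,a}(w)\ge0$ be the bracket in (1) minus $v_x(w)$. Let $d^\varphi(x)$ be the expected discounted number of visits to $x$ under $\varphi$, so that $d^\varphi\ge\mu$ and $\sum_x d^\varphi(x)=1/(1-\beta)$. The performance difference identity (see Kakade and Langford [2002]) states that

$$\langle V(\varphi),w\rangle-\sum_x\mu(x)v_x(w)=\sum_x d^\varphi(x)\,\Delta_{x,\varphi(x)}(w). \tag{2}$$

The actions with $\Delta_{x,a}(w)=0$ form the *Bellman submodel* for $w$. If $\mu>0$, a policy is optimal for $w$ iff it belongs to this submodel. In that case $v_x(w)=\langle J(\varphi,x),w\rangle$ for all $x$.

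A *combinatorial cube* is a polytope with the face lattice of a cube. Combinatorial cross-polytopes and combinatorial products of simplices are defined likewise. For normal fans and polarity we refer to Ziegler [1995].

## 2 Realizing the Pareto set of an arbitrary convex polytope

### 2.1 The problem

Fix a polytope $D\subset\mathbb R^N$. We treat two problems together by choosing a cone $\Omega$ of weights:

- in the *Pareto case*, $\Omega=\mathbb R^N_+$;
- in the *full case*, $\Omega=\mathbb R^N$.

Put

$$h(w)=\min_{s\in D}\langle s,w\rangle\quad(w\in\Omega),\qquad P=\{s:\langle s,w\rangle\ge h(w)\text{ for all }w\in\Omega\}.$$

Thus $P=D+\mathbb R^N_+$ in the Pareto case, and $P=D$ in the full case. A polytope $D'$ *matches* $D$ if it has the same function $h$ on $\Omega$. This means $\mathrm{Par}(D')=\mathrm{Par}(D)$ in the Pareto case, and $D'=D$ in the full case.

**Definition 1** The *action number* $\kappa(P)$ is the least $k$ such that $D$ is matched by the performance set of a discounted MDP with $\mu>0$ and $|A(x)|\le k$ for all $x$.

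Let $\mathcal V$ be the vertex set of $P$. In the Pareto case, $\mathcal V$ is the set of Pareto vertices of $D$, and the bounded faces of $P$ are the Pareto faces. The one-state model shows that $\kappa(P)\le|\mathcal V|$.

**Remark 1** Every example in the full case gives one in the Pareto case, with one more objective. The map $s\mapsto(s,-\sum_i s_i)$ takes $D$ to a polytope $\hat D$ that is its own Pareto set. Applying it to the costs turns an MDP with performance set $D$ into one with Pareto set $\hat D$. Conversely, take an MDP with $\mu>0$ and Pareto set $\hat D$. Its Bellman submodel for $(1,\dots,1)$ has performance set $\hat D$, and we can drop the last objective. Neither operation changes $\beta$ or $\mu$, or adds actions.

### 2.2 The criterion

For $s\in\mathcal V$, let

$$C(s)=\{w\in\Omega:\langle s,w\rangle=h(w)\}.$$

These normal cones are $N$-dimensional and cover $\Omega$. In the Pareto case, $C(s)$ is the closed cone over the preference set of $s$.

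Let $\mathcal L$ be the finite-dimensional space of functions $f:\Omega\to\mathbb R$ that are linear on each $C(s)$. Let $\mathcal L_0\subseteq\mathcal L$ consist of the functions that are linear on all of $\Omega$. We write $f[s]$ for the gradient of $f$ on $C(s)$, so that $h[s]=s$.

If $s$ and $s'$ are joined by an edge, then $C(s)\cap C(s')$ spans $(s-s')^\perp$. Hence, for every $f\in\mathcal L$,

$$f[s]-f[s']\ \text{ is a multiple of }\ s-s'. \tag{3}$$

Dorini and Savić [2009, Proposition 9] obtain this relation for the Q-functions of neighbouring Pareto vertices, and they base Cross Neighbour Search on it. So $\mathcal L$, which depends on $P$ alone, can be viewed as a space of candidate Q-functions.

**Definition 2** A linear space $U$ is *admissible* if $\mathcal L_0\subseteq U\subseteq\mathcal L$ and $h\in U$. A *size* on $U$ is a nonzero linear functional $\lambda$ on $U$ that vanishes on $\mathcal L_0$ and has $\lambda(h)\ge0$. An admissible space $U$ is *$k$-divisible* if, for every size $\lambda$ on $U$, there are $q_1,\dots,q_k\in U$, not necessarily distinct, such that

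$$h=\min(q_1,\dots,q_k)\qquad\text{and}\qquad\lambda(q_j)<\lambda(h)\ \text{ for all }j. \tag{4}$$

Informally, however size is measured, $P$ must be the convex hull of $k$ smaller copies of itself, obtained by moving its faces parallel to themselves.

**Theorem 1** *In both the Pareto case and the full case, the following are equivalent for every $k\ge1$.*

*(a) $\kappa(P)\le k$.*

*(b) $D$ is matched by the convex hull of the long-run average costs of the policies of an MDP that has at most $k$ actions per state and is irreducible under every policy.*

*(c) $D$ is matched by an affine image of a combinatorial product of simplices, each having at most $k$ vertices.*

*(d) There is a $k$-divisible space.*

*If these hold, there are a finite set $X$ and a number $\beta_0<1$ such that the MDP in (a) can be built on $X$ for any prescribed $\beta\in(\beta_0,1)$ and any prescribed $\mu>0$.*

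### 2.3 The algorithms

We first put Definition 2 in finite form. Fix $k$ and an admissible space $U$. The nonnegative functions in $U$ form a polyhedral cone, because nonnegativity need only be checked on generators of the cones $C(s)$. Let $f_1,\dots,f_r$ generate this cone.

**Definition 3** A set $B\subseteq\{1,\dots,r\}$ is a *clash* if $1\le|B|\le k$ and $\min_{i\in B}f_i=0$ everywhere on $\Omega$. A set $T\subseteq\{1,\dots,r\}$ is *free* if it contains no clash. A size $\lambda$ is an *obstruction* if the set $T_\lambda=\{i:\lambda(f_i)<0\}$ is free.

For each $T$, put

$$K_T=\mathcal L_0+\mathrm{cone}\{f_i:i\notin T\}.$$

**Proposition 1** *Let $U$ be admissible.*

*(i) A size $\lambda$ on $U$ is an obstruction iff no $q_1,\dots,q_k\in U$ satisfy (4).*

*(ii) $U$ is $k$-divisible iff, for every free $T$, the function $-h$ lies in the interior of $K_T$ in $U$.*

One can look for an obstruction by solving finitely many linear programs for each free set. This gives the following test.

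**Algorithm 1** `actions`

**Input:** The polyhedron $P$ and an integer $k\ge1$.

**Step 0** Set $U:=\mathcal L$.

**Step 1** Compute generators of the cone of nonnegative functions in $U$.

**Step 2** IF $U$ has no obstruction THEN return $U$.

**Step 3** Take an obstruction $\lambda$. IF $\lambda(h)>0$ THEN return "none". ELSE set $U:=\ker\lambda$ and go to Step 1.

**Output:** A space $U$, or "none".

**Proposition 2** *Algorithm 1 terminates. It returns the largest $k$-divisible space if there is any $k$-divisible space, and "none" otherwise.*

The MDP below has a simple description. Its state is a set $T$ of indices. While $T$ is free, a cost is paid and chance may add an index to $T$. When $T$ contains a clash, the Decision Maker must delete one member of that clash.

**Algorithm 2** `buildMDP`

**Input:** A $k$-divisible space $U$, with generators $f_1,\dots,f_r$ as above.

**Step 1** Let $X$ consist of the sets that are free, or become free when a suitable element is deleted.

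**Step 2** Choose $\varepsilon>0$ and $Y\ge0$ such that, for every free $T$ and every $\theta\in[-1,1]^r$, there is a representation

$$h-\varepsilon\sum_{i=1}^r\theta_if_i=\langle c,\cdot\rangle-\sum_{i\notin T}y_if_i,\qquad y_i\ge0,\quad\sum_i y_i\le Y. \tag{5}$$

Put $\beta_0=\sqrt{Y/(Y+\varepsilon)}$. Take any $\beta\in(\beta_0,1)$ and any distribution $\mu>0$ on $X$.

**Step 3** Define

$$m=\sum_{T\in X}\mu(T)\beta^{|T|},\qquad\omega_i=\frac1m\sum_{T\in X:\,i\in T}\mu(T)\beta^{|T|},$$

$$u_T=h-\varepsilon\sum_{i=1}^r\big(\mathbf 1_{i\in T}-\omega_i\big)f_i\qquad(T\in X).$$

**Step 4** For each $T\in X$ that is not free, let $A(T)$ be a clash contained in $T$. Action $i\in A(T)$ has cost zero and leads to $T\setminus\{i\}$.

**Step 5** For each free $T$, represent $u_T$ as in (5), with coefficients $c_T$ and $y_{T,i}$. Put

$$Y_T=\sum_{i\notin T}y_{T,i},\qquad\eta_T=\frac{1-\beta}{\beta^2(Y_T+\varepsilon)-\beta Y_T}.$$

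State $T$ has a single action, with cost $\beta^{|T|+2}\eta_T\,\varepsilon\,c_T/m$. It leads to $T\cup\{i\}$ with probability $\eta_Ty_{T,i}$ for each $i\notin T$, and stays at $T$ otherwise.

**Output:** An MDP with at most $k$ actions per state.

**Proposition 3** *Algorithm 2 is well defined. For $w\in\Omega$, the Bellman function of its output is*

$$v_T(w)=\beta^{|T|}u_T(w)/m, \tag{6}$$

*and its performance set matches $D$.*

## 3 The action number of particular classes of polytopes

### 3.1 Simple Pareto sets and flag polytopes

In this subsection $P$ is $N$-dimensional, which is automatic in the Pareto case.

**Definition 4** A family of facets of $P$ is *critical* if it has no common point, while each proper subfamily has one. The *Helly number* $\mathrm{Hel}(P)$ is the largest cardinality of a critical family, or 1 if there is none.

The argument for the triangle gives $\kappa(P)\ge\mathrm{Hel}(P)$. We state it in a form that also limits approximation.

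**Proposition 4** *Let $F_1,\dots,F_j$ be a critical family, with inner normals $\rho_l$ scaled so that $\|\rho_l\|_1=1$. Put*

$$\gamma=\min_{s\in P}\max_l\big(\langle s,\rho_l\rangle-h(\rho_l)\big)>0.$$

*Take a discounted MDP with $\mu>0$ and fewer than $j$ actions per state. Let $P'$ be the polyhedron formed from its performance set as in Section 2.1. Then the Hausdorff distance between $P$ and $P'$, in the maximum norm, is at least*

$$\frac{\gamma}{2j}\,(1-\beta)\min_x\mu(x).$$

We call $P$ *simple* if each vertex lies on exactly $N$ facets. In the Pareto case, this says that the closed preference set of every Pareto vertex is a simplex.

**Theorem 2** *If $P$ is simple, then*

$$\kappa(P)=\mathrm{Hel}(P).$$

*If $P$ has $r$ facets, this value is attained by an MDP with at most $2^N(r+1)|\mathcal V|$ states.*

For simple $P$, the action number therefore depends only on the face lattice. For fixed $N$, the number of states is polynomial in the size of $P$.

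**Corollary 1** *In the Pareto case, if $P$ is simple then $\kappa(P)\le N$. In particular, every Pareto set with two objectives has action number at most 2.*

**Corollary 2** *A simple polytope is an affine image of a combinatorial cube iff it is flag. Dually, a simplicial polytope is affinely equivalent to a section of a combinatorial cross-polytope through an interior point iff every clique of its graph spans a proper face.*

**Example 1** The dodecahedron is simple and flag. In the proof of Theorem 2, the indices are its 12 facets and the clashes are the pairs of disjoint facets. There are $1+12+30+20=63$ free sets. The remaining states are 36 pairs, 180 triples and 150 quadruples, each with two actions. Hence every polytope with the face lattice of the dodecahedron is the performance set of a two-action MDP with 429 states and uniform initial distribution. It is also an affine image of a combinatorial cube of dimension 366.

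### 3.2 Pareto sets with triangular faces

When $P$ is not simple, the Helly number can be far below the action number.

**Definition 5** A set $R\subseteq\mathcal V$ with $|R|\ge2$ is *rigid* if, for every $f\in\mathcal L$, there is a number $\tau(f)$ such that

$$f[s]-f[s']=\tau(f)(s-s')\qquad\text{for all }s,s'\in R.$$

**Proposition 5**

*(i) If $R$ is rigid, then $\kappa(P)\ge|R|$.*

*(ii) Take a sequence of triangular faces of $P$ in which each face after the first shares an edge with an earlier one. Their vertices form a rigid set.*

Part (ii) is the classical argument of Shephard [1963] for indecomposability. In the full case, it follows that a simplicial polytope of dimension at least 3 has $\kappa=|\mathcal V|$. No MDP with $\mu>0$ improves on the one-state model.

**Example 2** Let $N=3$ and $n\ge4$. Take a regular $(n-1)$-gon centred at the origin in the plane $s_1+s_2+s_3=0$, and add the apex $-t(1,1,1)$. For small $t>0$, all lateral facets have positive inner normals, so they are Pareto faces. By Proposition 5, this Pareto set has action number $n$.

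**Example 3** The face lattice does not determine the action number. The analogous phenomenon for Minkowski decomposability is known (see Kallay [1982]). In the full case, consider

$$D_0=\mathrm{conv}\{(\pm1,\pm1,\pm1),\ (0,0,\pm\tfrac32)\},$$

$$D_1=\mathrm{conv}\{(\pm\tfrac32,\pm\tfrac12,1),\ (\pm\tfrac12,\pm\tfrac32,-1),\ (0,0,\pm\tfrac32)\}.$$

Each is a combinatorial cube with pyramids on two opposite facets.

The polytope $D_0$ is the Minkowski sum of an octahedron and a segment. Two absorbing states therefore give $\kappa(D_0)\le6$.

In $D_1$, the five upper vertices form a rigid set, as do the five lower ones. Fix $f\in\mathcal L$, and let $\tau^+$ and $\tau^-$ be its ratios on these sets. Sum (3) around each of the four lateral trapezoids. The third coordinate shows that the four lateral edges have a common ratio $\sigma$. The other coordinates give

$$3\tau^--\tau^+=2\sigma,\qquad3\tau^+-\tau^-=2\sigma.$$

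Hence $\tau^+=\tau^-=\sigma$. The whole vertex set is rigid, and $\kappa(D_1)=10$.

### 3.3 The discount factor

Algorithm 2 needs $\beta$ to exceed a threshold that depends on $P$. Such a threshold is unavoidable, even for quadrilaterals. For $0<\alpha<1$, let

$$E_\alpha=\mathrm{conv}\{(0,0),\ (1+\alpha,0),\ (1,1),\ (0,1+\alpha)\}.$$

**Proposition 6** *$E_\alpha$ is the performance set of an MDP with $\mu>0$, at most two actions per state and discount factor $\beta$ iff $\beta\ge\alpha$.*

The lower bound holds for any number of states. By Remark 1, the same threshold applies to a quadrilateral Pareto set with three objectives.

## 4 Summary and Conclusions

For finite discounted MDPs with a positive initial distribution, a bound on the number of actions restricts the shape of the Pareto set. Theorem 1 identifies this restriction exactly when the state space and the discount factor are free. Algorithm 1 tests it, and Algorithm 2 builds a model whenever one exists. For simple Pareto sets, the least number of actions is the Helly number of the facets of $D+\mathbb R^N_+$. For Pareto sets made of triangles connected along edges, it is the number of vertices. Among simple polytopes, the affine images of combinatorial cubes are exactly the flag polytopes.

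Algorithm 1 is finite, but we make no claim that it is efficient. We have also not determined the least number of states, or the least discount factor outside the family of Proposition 6.

## A Proofs

**Proof (Proposition 1)**

*Part (i).* If $T_\lambda$ contains a clash $B$, the functions $h+f_i$ with $i\in B$, repeated if necessary, satisfy (4).

Conversely, let $q_1,\dots,q_k$ satisfy (4). Each $q_j-h$ is nonnegative, so it is a nonnegative combination of $f_1,\dots,f_r$. Since $\lambda(q_j-h)<0$, some $f_{i_j}$ with $\lambda(f_{i_j})<0$ has a positive coefficient. This $f_{i_j}$ vanishes wherever $q_j=h$. Hence $\{i_1,\dots,i_k\}$ is a clash contained in $T_\lambda$.

*Part (ii).* By part (i), $U$ is $k$-divisible iff it has no obstruction.

Suppose that $T$ is free and $-h$ is not interior to $K_T$. By separation, some nonzero functional $\lambda$ on $U$ is nonnegative on $K_T$ and has $\lambda(-h)\le0$. It vanishes on the subspace $\mathcal L_0$, so it is a size. Since $T_\lambda\subseteq T$, it is an obstruction.

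Conversely, an obstruction $\lambda$ is nonzero and nonnegative on $K_{T_\lambda}$. It is therefore positive on the interior of this cone. Since $\lambda(-h)\le0$, that interior does not contain $-h$. ∎

**Proof (Proposition 2)** We claim that the current space $U$ is always admissible and contains every $k$-divisible space $U'$. This holds at Step 0.

Let $\lambda$ be an obstruction on $U$. If its restriction to $U'$ were nonzero, it would be a size on $U'$. There would then be $q_1,\dots,q_k\in U'\subseteq U$ satisfying (4), contrary to Proposition 1(i). Hence $U'\subseteq\ker\lambda$.

If $\lambda(h)>0$, no $k$-divisible $U'$ exists, because it would contain $h$. If $\lambda(h)=0$, the space $\ker\lambda$ is admissible and the claim is preserved. The dimension drops at each repetition, so the algorithm terminates. A space returned at Step 2 is $k$-divisible by Proposition 1(i). ∎

**Proof (Proposition 3)**

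*The constants exist.* By Proposition 1(ii), for small $\varepsilon>0$ we have $-h+\varepsilon\sum_i\theta_if_i\in K_T$ for every free $T$ and every $\theta\in\{-1,1\}^r$. Choose a representation for each of these finitely many pairs $(T,\theta)$, and let $Y$ be the largest coefficient sum. Convex combinations give (5) for all $\theta\in[-1,1]^r$. Since $0\le\omega_i\le1$, this applies to $u_T$.

*The transitions are well defined.* Subsets of free sets are free, so $X$ is closed under taking subsets. Also $T\cup\{i\}\in X$ whenever $T$ is free. Thus all transitions stay in $X$.

For free $T$ we have $\beta^2>Y_T/(Y_T+\varepsilon)$, and hence

$$\beta^2(Y_T+\varepsilon)-\beta Y_T>(1-\beta)Y_T\ge0.$$

Therefore $\eta_T>0$ and $\eta_TY_T\le1$.

*The Bellman equation at a state that is not free.* Define $v_T$ by (6). For $i\in T$ we have $u_{T\setminus\{i\}}=u_T+\varepsilon f_i$. Since $A(T)$ is a clash,

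$$\min_{i\in A(T)}\beta\,v_{T\setminus\{i\}}=\frac{\beta^{|T|}}m\Big(u_T+\varepsilon\min_{i\in A(T)}f_i\Big)=v_T .$$

*The Bellman equation at a free state.* For $i\notin T$ we have $u_{T\cup\{i\}}=u_T-\varepsilon f_i$. The representation of $u_T$ then gives

$$\sum_{i\notin T}y_{T,i}\,u_{T\cup\{i\}}=(Y_T+\varepsilon)u_T-\varepsilon\langle c_T,\cdot\rangle .$$

So the right-hand side of (1), multiplied by $m/\beta^{|T|}$, equals

$$\beta^2\eta_T\varepsilon\langle c_T,\cdot\rangle+\beta(1-\eta_TY_T)u_T+\beta^2\eta_T\big[(Y_T+\varepsilon)u_T-\varepsilon\langle c_T,\cdot\rangle\big].$$

The terms in $c_T$ cancel. The coefficient of $u_T$ is

$$\beta+\eta_T\big[\beta^2(Y_T+\varepsilon)-\beta Y_T\big]=1.$$

*Conclusion.* By uniqueness of the solution of (1), formula (6) gives the Bellman function for every $w\in\Omega$. By the definition of $\omega_i$,

$$\sum_{T\in X}\mu(T)v_T=h-\varepsilon\sum_i(\omega_i-\omega_i)f_i=h.$$

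Hence the performance set matches $D$. ∎

**Proof (Theorem 1)** Proposition 3 gives (d) ⇒ (a), together with the last sentence of the theorem. The next two implications are standard, and we include them for completeness.

*(a) ⇒ (b).* Replace the transitions by $\beta p(y|x,a)+(1-\beta)\mu(y)$, and the costs by $g/(1-\beta)$. All the new transition probabilities are positive. The stationary distribution of $\varphi$ is $(1-\beta)d^\varphi$, so its average cost is $V(\varphi)$.

*(b) ⇒ (c).* Let $Z$ be the polytope of probability vectors $z(x,a)$ satisfying

$$\sum_az(y,a)=\sum_{x,a}p(y|x,a)z(x,a)\qquad(y\in X).$$

Take $z\in Z$. The set of states with positive mass is closed under any policy that uses, in those states, actions with $z(x,a)>0$. By irreducibility, this set is $X$.

The equality constraints, including normalisation, have rank at most $|X|$. So a vertex of $Z$ has at most $|X|$ positive coordinates, and hence exactly one per state. Conversely, each policy supports exactly one point of $Z$, which is therefore a vertex.

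Faces of $Z$ arise by setting coordinates to zero. Hence the nonempty faces correspond, preserving inclusion, to the choices of a nonempty subset of every $A(x)$. Thus $Z$ is a combinatorial product of simplices with vertex sets $A(x)$. The map $z\mapsto\sum_{x,a} z(x,a)g(x,a)$ takes $Z$ onto the polytope in (b).

*(c) ⇒ (d).* Let $Z$ be the combinatorial product and $L$ the affine map. Denote the vertex sets of the factors by $A(x)$, omitting factors that are points. The vertices of $Z$ correspond to the maps $\varphi$ with $\varphi(x)\in A(x)$. The facets correspond to the pairs $(x,a)$, and facet $(x,a)$ contains the vertices with $\varphi(x)\ne a$. Let $\zeta_{x,a}$ be an affine function that is nonnegative on $Z$ and vanishes in $Z$ exactly on this facet.

The polytope $Z$ is simple. So at a vertex $\varphi$, the functions $\zeta_{x,a}$ with $a\ne\varphi(x)$ are affine coordinates on $\mathrm{aff}(Z)$. In these coordinates the tangent cone of $Z$ is the nonnegative orthant. Given $w\in\Omega$, expand $\langle Lz,w\rangle$ in the coordinates at a minimizing vertex $\varphi$. This gives

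$$\langle Lz,w\rangle=h(w)+\sum_{x,a}f_{x,a}(w)\,\zeta_{x,a}(z), \tag{7}$$

with all $f_{x,a}(w)\ge0$ and $f_{x,\varphi(x)}(w)=0$.

Any identity (7) with nonnegative coefficients has $f_{x,\varphi(x)}(w)=0$, as one sees by putting $z=\varphi$. The coefficients therefore do not depend on which minimizing vertex is used. Moreover, $\min_af_{x,a}=0$ for every $x$.

Next, take $s\in\mathcal V$, and let $\varphi$ be minimizing at an interior point of $C(s)$. The linear function $\langle L\varphi-s,\cdot\rangle$ is nonnegative on $C(s)$ and vanishes at that point. Hence $L\varphi=s$, and the same coordinates serve on all of $C(s)$. It follows that $f_{x,a}\in\mathcal L$.

Let $U$ be spanned by $\mathcal L_0$ and the functions $f_{x,a}$. Evaluating (7) at an arbitrary vertex $\varphi$ gives

$$h=\langle L\varphi,\cdot\rangle-\sum_x\zeta_{x,\varphi(x)}(\varphi)\,f_{x,\varphi(x)},\qquad\text{with }\zeta_{x,\varphi(x)}(\varphi)>0. \tag{8}$$

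In particular, $U$ is admissible.

The remaining step is a form of the sign property of P-matrices due to Fiedler and Pták; see Klaus [2014, Theorem 3.2]. Let $\lambda$ be a size on $U$. Suppose that for every $x$ there is $\varphi(x)\in A(x)$ with $\lambda(f_{x,\varphi(x)})\ge0$. Then (8) and $\lambda(h)\ge0$ force $\lambda(h)=0$, and $\lambda(f_{x,\varphi(x)})=0$ for all $x$.

Now change $\varphi$ at a single $x$ to any $a\in A(x)$, and apply (8) again. This gives $\lambda(f_{x,a})=0$. Hence $\lambda=0$, a contradiction.

So there is an $x$ with $\lambda(f_{x,a})<0$ for every $a\in A(x)$. The functions $h+f_{x,a}$, of which there are at most $k$, satisfy (4). ∎

**Proof (Proposition 4)** Since $\rho_l\in\Omega$, the minimum defining $\gamma$ can be taken over the compact set $D$. It is positive because the facets have no common point.

Let $\delta$ be the Hausdorff distance, and put $h'=\sum_x\mu(x)v_x$. Then $|h'(w)-h(w)|\le\delta\|w\|_1$ on $\Omega$. Write $\mu_*=\min_x\mu(x)$ and

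$$R_l(\varphi)=\langle V(\varphi),\rho_l\rangle-h'(\rho_l)\ge0.$$

For each $i$, let $w^i=\sum_{l\ne i}\rho_l$, and let $\varphi_i$ be optimal for $w^i$. The facets other than $F_i$ have a common point, so $h(w^i)=\sum_{l\ne i}h(\rho_l)$. Hence

$$\sum_{l\ne i}R_l(\varphi_i)=h'(w^i)-\sum_{l\ne i}h'(\rho_l)\le2(j-1)\delta.$$

By (2),

$$\Delta_{x,\varphi_i(x)}(\rho_l)\le2(j-1)\delta/\mu_*\qquad\text{for all }x\text{ and all }l\ne i.$$

In each state $x$, two of the $j$ policies use the same action. Call this action $\varphi(x)$. It satisfies the last bound for every $l$. By (2) again,

$$R_l(\varphi)\le\frac{2(j-1)\delta}{(1-\beta)\mu_*}\qquad\text{for every }l.$$

Some point of $P$ lies within distance $\delta$ of $V(\varphi)$. Therefore

$$\gamma\le2\delta+\max_lR_l(\varphi)\le\frac{2j\delta}{(1-\beta)\mu_*}.\qquad∎$$

**Proof (Theorem 2)** Proposition 4 gives $\kappa(P)\ge\mathrm{Hel}(P)$. Put $k=\mathrm{Hel}(P)$. We show that $\mathcal L$ itself is $k$-divisible.

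Let $F_1,\dots,F_r$ be the facets of $P$, with inner normals $\rho_1,\dots,\rho_r$. Each $C(s)$ is generated by the $N$ linearly independent normals of the facets containing $s$. Two such cones meet in the cone generated by their common normals. Hence a function in $\mathcal L$ is determined by its values at the $\rho_i$, and these values can be prescribed freely.

Define $f_i\in\mathcal L$ by $f_i(\rho_i)=1$ and $f_i(\rho_l)=0$ for $l\ne i$. These functions generate the cone of nonnegative functions in $\mathcal L$. If $s\in F_i$, then $f_i$ is positive on the interior of $C(s)$. Otherwise $f_i$ vanishes on $C(s)$.

Every nonempty face of $P$ contains a vertex. So a clash is exactly a family of at most $k$ facets with no common point. By the choice of $k$, a set $T$ is free iff its facets have a common vertex.

Let $T$ be free, and let $s$ be such a vertex. Comparing values at the normals gives

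$$-h=-\langle s,\cdot\rangle+\sum_{i:\,s\notin F_i}\big(\langle s,\rho_i\rangle-h(\rho_i)\big)f_i .$$

Every coefficient in the sum is positive, and no index in the sum belongs to $T$. The functions $f_i$ in the sum form a basis of $\mathcal L$ modulo $\mathcal L_0$, because subtracting $\langle f[s],\cdot\rangle$ from any $f\in\mathcal L$ makes it vanish on $C(s)$. Thus $-h$ is interior to $K_T$. Proposition 1(ii) and Theorem 1 give $\kappa(P)\le k$.

There are at most $2^N|\mathcal V|$ free sets. Each state of Algorithm 2 is a free set, or a free set with one index added. This gives the bound on the number of states. ∎

**Proof (Corollary 1)** Suppose that a critical family has more than $N$ facets. Their normals are linearly dependent. They are also nonzero and nonnegative, so a dependence has coefficients of both signs. Hence

$$w=\sum_{i\in I}c_i\rho_i=\sum_{i\in I'}c_i\rho_i,$$

where $I$ and $I'$ are disjoint and nonempty, and all $c_i>0$.

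Both $I$ and $I'$ are proper subfamilies, so the normals in each lie in a single cone $C(s)$. Take $i\in I$, and let $f_i$ be as in the previous proof. The first expression gives $f_i(w)=c_i$, and the second gives $f_i(w)=0$. This is a contradiction.

For $N=2$, the polyhedron $P$ is always simple. ∎

**Proof (Corollary 2)** A simple polytope is flag iff its Helly number is at most 2. Combine Theorem 2 with Theorem 1(c), in the full case and with $k=2$.

For the dual statement, note that a surjective affine map sends the interior of a polytope onto the interior of its image. We may therefore place the origins at corresponding interior points. Polarity then exchanges linear images with sections through the origin, and combinatorial cubes with combinatorial cross-polytopes. ∎

**Proof (Proposition 5)**

*Part (i).* The functional $\tau$ is linear, vanishes on $\mathcal L_0$ and has $\tau(h)=1$. Let $k=\kappa(P)$, and let $U$ be $k$-divisible. Then $\tau$ restricts to a size on $U$, so $h=\min(q_1,\dots,q_k)$ with all $\tau(q_j)<1$.

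For each $s\in R$, some $q_j$ equals $h$ at an interior point of $C(s)$. Since $q_j-h$ is linear and nonnegative on $C(s)$, we get $q_j[s]=s$. If the same $j$ served two vertices of $R$, then $\tau(q_j)=1$. Hence $k\ge|R|$.

*Part (ii).* Fix $f\in\mathcal L$. By (3), each edge $ss'$ has a ratio $t$ with $f[s]-f[s']=t(s-s')$. These differences sum to zero around a triangle. Up to a factor, the only linear relation among the three edge vectors of a triangle is that they sum to zero. So the three ratios are equal. The common ratio passes from one triangle to the next through the shared edge. ∎

**Proof (Proposition 6)**

*Sufficiency.* Let $\beta\ge\alpha$. Take two states with uniform initial distribution. In state $i$, the action "stay" costs $2(1-\beta)e_i$ and remains at $i$. The action "move" costs nothing. It goes to the other state with probability

$$\pi=\frac{\alpha(1-\beta)}{\beta(1-\alpha)}\le1,$$

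and remains at $i$ otherwise. We have $\beta\pi/(1-\beta+\beta\pi)=\alpha$. So the four policies have performances $(1,1)$, $(1+\alpha,0)$, $(0,1+\alpha)$ and $(0,0)$.

*Necessity.* Write $s^0=(0,0)$, $s^1=(1+\alpha,0)$, $s^2=(0,1+\alpha)$ and $s^3=(1,1)$. Choose policies $\varphi_i$ with $V(\varphi_i)=s^i$. Since $\mu>0$, we have $v_x=\langle J(\varphi_i,x),\cdot\rangle$ on $C(s^i)$. Hence all the functions $v_x$ and $\Delta_{x,a}$ belong to $\mathcal L$.

For $f=v_x$, the multiples in (3) are nonnegative. Indeed, for $w$ interior to $C(s)$, we have $\langle v_x[s']-v_x[s],w\rangle\ge0$ and $\langle s'-s,w\rangle>0$. So for each $x$ there are $\ell_1(x),\ell_2(x),b,c\ge0$ such that

$$v_x[s^i]-v_x[s^0]=\ell_i(x)e_i\quad(i=1,2),$$

$$v_x[s^3]-v_x[s^1]=b(-\alpha,1),\qquad v_x[s^3]-v_x[s^2]=c(1,-\alpha).$$

Comparing the two paths from $s^0$ to $s^3$ gives $\ell_1(x)=c+\alpha b$ and $\ell_2(x)=b+\alpha c$. Hence

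$$\min_i\ell_i(x)\ge\alpha\max_i\ell_i(x). \tag{9}$$

Let $\ell^*=\max_{y,i}\ell_i(y)$, attained at a state $x$. We have $\ell^*>0$, because $\sum_y\mu(y)\ell_1(y)=1+\alpha$.

Two of the policies $\varphi_0,\varphi_1,\varphi_2$ use the same action $a$ at $x$. Thus $\Delta_{x,a}$ vanishes on two of the cones $C(s^0),C(s^1),C(s^2)$. If it vanishes on the last two, it vanishes on both boundary rays of $C(s^0)$, and hence on $C(s^0)$. In every case, it vanishes on $C(s^0)$ and on $C(s^i)$ for some $i\in\{1,2\}$.

Subtracting its gradients on these two cones, and using (9), gives

$$\alpha\ell^*\le\ell_i(x)=\beta\sum_yp(y|x,a)\,\ell_i(y)\le\beta\ell^*.$$

Therefore $\beta\ge\alpha$. ∎
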